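\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Truncating the Exponential with a Birth Distribution that has Unknown Breaks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exponential durations are recorded only if they end inside a study window of length $s$. Wei{\ss}bach and Wied proved that the maximum likelihood estimator of the rate is asymptotically normal when births are Uniform over a period of length $G$. A single break in the birth rate makes that estimator inconsistent. We remove the Uniform assumption and construct an estimator that is asymptotically normal for every birth distribution. Under Uniform births it has the variance found by Wei{\ss}bach and Wied. When the birth rate has $k$ constant pieces, it has the efficient variance of the model with known break dates. We also determine its worst-case error in finite samples. For $m$ observations, $s\le G$ and a fixed confidence level, the error is of order
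\[
\min\Big\{\frac1G,\ \frac{1}{s\sqrt m},\ \frac{k^{3/2}}{G\sqrt{m\log(1+k)}}\Big\}.
\]
The estimator does not know $k$, and the breaks may be arbitrarily small and arbitrarily close. No estimator has an error of smaller order. The upper and lower bounds also match in their dependence on the confidence level.
\end{abstract}

\section{Introduction}

A register of events is silent about the units to which nothing happened. An insolvency register gives the age of each company that failed during the study, but not the number of companies founded. If few old companies appear in it, either companies die young or few were founded long ago. To separate the two explanations, one usually assumes something about births. Here we ask how much needs to be assumed.

\citet{ww} consider Exponential durations with rate $\theta_0$ and birth dates that are Uniform over the $G$ time units before the study. A unit is observed if its duration ends within the $s$ time units of the study. Their main result (Theorems 1 and 2 there) is that the maximum likelihood estimator of $\theta_0$ is consistent and asymptotically normal. Its precision comes almost entirely from the Uniform assumption. The birth dates carry information of order $G^2$, whereas the event dates carry information of order $s^2$, and $s$ is small. Birth rates, however, shift with legislation and economic conditions, at dates the analyst may not know.

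The theorem has since been extended to dependent truncation by \citet{tw} and to censoring by \citet{stw}, in both cases with Uniform births. More general Poisson birth processes are considered by \citet{doerre} and \citet{wd}. The latter paper contains evidence against a constant rate of company foundations, as \citet{stw} point out. One can avoid any model for births by conditioning on the truncation times \citep{ep,ehk}, but then only the information of order $s^2$ remains.

We study birth rates that are constant between unknown break dates. We prove a finite-sample error bound (Theorem \ref{upper}), asymptotic normality without the Uniform assumption (Theorem \ref{normal}), and a matching lower bound (Theorem \ref{lower}). For a fixed birth distribution, not knowing the break dates costs nothing in the limit, as is familiar from regression with structural change \citep{bp}. In the worst case over $k$ pieces, and for a short study, it costs a factor of order $k/\log(1+k)$ in squared error. To our knowledge this rate is new.

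Several tools are borrowed. Gaining a logarithm from empirical characteristic functions is an idea from the estimation of a null distribution among shifted observations \citep{cj,kg}. Doubling frequencies to resolve a phase is as in \citet{kly}. Choosing the simplest density close to the empirical distribution follows \citet{dk}, and our adaptation to $k$ is a variant of the method of \citet{lepski}. Lower bounds by moment matching are due to \citet{lns} and \citet{cl}, and for Poisson mixtures to \citet{wy}. The new step in our lower bound is to imitate a change in $\theta_0$ by a compound Poisson process of small breaks, and to compare the resulting point processes one break at a time.

\section{Model and Result}

We first derive the distribution of the data and then define the estimator.

\subsection{Sample Selection}

Unit $j=1,\dots,n$ of the latent sample has duration $\widetilde X_j$ and was born $\widetilde T_j\in[0,G]$ time units before the study begins. The pairs $(\widetilde X_j,\widetilde T_j)$ are i.i.d., and $n$ is unknown. Fix constants $H>0$ and $B>1$.
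\begin{enumerate}[label=(A\arabic*)]
\item $\Theta:=[0,H/G]$, and $\theta_0$ is an interior point of $\Theta$.
\item $\widetilde X_j\sim Exp(\theta_0)$, and $\widetilde T_j$ has an unknown distribution $Q$ on $[0,G]$.
\item $\widetilde X_j$ and $\widetilde T_j$ are independent.
\item For a known $s>0$, the pair is observed if and only if $\widetilde T_j\le\widetilde X_j\le\widetilde T_j+s$.
\end{enumerate}
The model of \citet{ww} is the case $Q=Uni[0,G]$. Their parameter space $[\varepsilon,1/\varepsilon]$ lies in $\Theta$ for $H=G/\varepsilon$.

\begin{definition}
For $k\in\mathbb N$, let $\cG_k$ be the set of distributions on $[0,G]$ whose density $g$ is a step function with at most $k$ pieces and $\max g\le B\min g$. Let $\cG_\infty$ be the set of all distributions on $[0,G]$.
\end{definition}

Thus $\cG_1$ contains only the Uniform distribution. Denote the observations by $(X_i,T_i)$, $i=1,\dots,M$, and let $U_i:=X_i-T_i\in[0,s]$ be the event date. For $a>0$ put
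\[
f_{\theta,a}(u):=\frac{e^{-\theta u}}{\int_0^ae^{-\theta x}\,dx},\qquad 0\le u\le a .
\]
This density has mean $\mu(\theta,a)=1/\theta-a/(e^{\theta a}-1)$ and variance
\begin{equation}\label{var}
v(\theta,a)=-\frac{\partial\mu(\theta,a)}{\partial\theta}=\frac1{\theta^2}-\frac{a^2e^{-\theta a}}{(1-e^{-\theta a})^2},
\end{equation}
both extended continuously to $\theta=0$.

\begin{lemma}\label{factor}
Under \textnormal{(A1)--(A4)}, $M$ is Binomial with parameters $n$ and
\[
\alpha:=(1-e^{-\theta_0s})\int e^{-\theta_0t}\,Q(dt)>0 .
\]
Given $M=m$, the pairs $(T_i,U_i)$ are i.i.d. and $T_i$ is independent of $U_i$. The distribution of $T_i$ is proportional to $e^{-\theta_0t}Q(dt)$, and $U_i$ has density $f_{\theta_0,s}$.
\end{lemma}

\begin{proof}
For a Borel set $A$ and $0\le u\le s$,
\[
P\{\widetilde T_j\in A,\ 0\le\widetilde X_j-\widetilde T_j\le u\}=(1-e^{-\theta_0u})\int_Ae^{-\theta_0t}\,Q(dt).
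\]
Now condition on the set of observed indices.
\end{proof}

We write $P_m$ for probability given $M=m$. It does not depend on $n$. The letters $c$ and $C$ denote positive constants that depend only on $H$ and $B$ and may change from line to line. All proofs take $G=1$, which is a choice of time unit. For $Q\in\cG_k$ with $k<\infty$, the density $p$ of $T_i$ then satisfies
\begin{equation}\label{pbound}
1/\bar B\le p\le\bar B:=Be^H,\qquad |p'|\le H\bar B\ \text{ between breaks}.
\end{equation}

The estimator of \citet{ww} equates the average of the $X_i$ with $\mu(\theta,s)+\mu(\theta,G)$. If $g$ has exactly one break, then $p/f_{\theta_0,G}$ is monotone and not constant. Hence $E(T_i)\ne\mu(\theta_0,G)$, and that estimator is inconsistent.

\subsection{Estimator and Confidence Interval}

Let $\bar s:=\min(s,G)$. For $L\ge1$ define
\begin{equation}\label{rates}
\rho_U(L):=\frac1{\bar s}\sqrt{\frac Lm},\qquad
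\rho(k,L):=\frac{k^{3/2}}{G\sqrt{m\log(1+k/L)}}\ \ge\ \frac kG\sqrt{\frac Lm},
\end{equation}
and $\rho(\infty,L):=\infty$. The optimal error at confidence level $1-\delta$ will turn out to be of order
\[
r(m,k,\delta):=\min\{1/G,\ \rho_U(L),\ \rho(k,L)\},\qquad L=\log(1/\delta).
\]
We start from two pilot estimators, which are constructed in Appendix \ref{apppilot}.

\begin{lemma}\label{pilot}
There is a constant $C_0=C_0(H,B)$ such that, for all $m,k\in\mathbb N$ and $L\ge1$, there are $\Theta$-valued estimators $\hat\theta^U$ and $\hat\theta^{k,L}$ that satisfy, under \textnormal{(A1)--(A4)},
\begin{itemize}
\item[(i)] $P_m\{|\hat\theta^U-\theta_0|>C_0\rho_U(L)\}\le2e^{-2L}$ for every $Q$,
\item[(ii)] $P_m\{|\hat\theta^{k,L}-\theta_0|>C_0\rho(k,L)\}\le3e^{-L}$ for every $Q\in\cG_k$.
\end{itemize}
\end{lemma}

The first pilot uses only the event dates. The second cuts the birth period into $16k$ blocks and compares the two halves of each block, treating blocks with a break as outliers. It uses auxiliary random numbers that are independent of the data.

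\begin{definition}\label{est}
Let $m\ge1$, $0<\delta\le1/20$ and $L=\log(1/\delta)$. Fix any $\bar k\in\mathbb N\cup\{\infty\}$ with $\bar k\ge2G/\bar s$. The estimator $\hat\theta_\delta$ is obtained in three steps.
\begin{enumerate}
\item \emph{Segmentation.} Say that $(\theta,Q')$ fits if the distribution functions of $T_i$ and $U_i$ that it implies by Lemma \ref{factor} are both at uniform distance less than $\sqrt{L/m}$ from the empirical ones. Let $\hat k$ be the smallest $k\in\mathbb N$ for which some pair in $\Theta\times\cG_k$ fits, and $\hat k=\infty$ if there is none. If $\hat k$ is finite and $\hat k\le\bar k$, take the $\hat k$ pieces of such a $Q'$ and shorten each by $Gm^{-1/4}$ at both ends. Call the remaining intervals of positive length $\hat J_l$. Otherwise there are no intervals $\hat J_l$.
\item \emph{Likelihood.} Let $\tilde\theta$ maximise, over $\Theta$, the strictly concave function
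\begin{equation}\label{lik}
\sum_{i=1}^m\log f_{\theta,s}(U_i)+\sum_l\sum_{i:\,T_i\in\hat J_l}\log f_{\theta,|\hat J_l|}(T_i-\inf\hat J_l).
\end{equation}
\item \emph{Projection.} Start at $\tilde\theta$. Go in increasing order through those $\kappa\in\{1,2,4,\dots\}$ with $\hat k\le\kappa\le2G/\bar s$, and each time move to the nearest point of the interval
\[
\hat\theta^{\kappa,L_\kappa}\pm2C_0\,\rho(\kappa,L_\kappa),\qquad L_\kappa:=L+\log(12\kappa).
\]
Finally move to the nearest point of $\hat\theta^U\pm2C_0\rho_U(L)$. The result is $\hat\theta_\delta$.
\end{enumerate}
\end{definition}

Fitting is an open condition. So the choice in Step 1 is measurable if we take the first fit from a fixed countable dense set of rates, break dates and heights. All intervals in Step 3 have their centres in $\Theta$, so that $\hat\theta_\delta\in\Theta$.

\begin{theorem}\label{upper}
There is a constant $C^*=C^*(H,B)$ such that, under \textnormal{(A1)--(A4)}, for all $m\ge1$, $0<\delta\le1/20$, $k\in\mathbb N\cup\{\infty\}$ and $Q\in\cG_k$,
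\[
P_m\{|\hat\theta_\delta-\theta_0|>C^*r(m,k,\delta)\}\le\delta .
\]
\end{theorem}

\begin{proof}
Let $\cE$ be the event on which
\begin{itemize}
\item[(a)] the true pair $(\theta_0,Q)$ fits,
\item[(b)] $|\hat\theta^U-\theta_0|\le C_0\rho_U(L)$, and
\item[(c)] $|\hat\theta^{\kappa,L_\kappa}-\theta_0|\le C_0\rho(\kappa,L_\kappa)$ for all powers of two $\kappa\ge k$.
\end{itemize}
An empirical distribution function is at uniform distance at least $x$ from the true one with probability at most $2e^{-2mx^2}$ \citep{massart}. Together with Lemma \ref{pilot}, this gives
\[
P_m(\cE^c)\le4\delta^2+2\delta^2+\sum_{\kappa=1,2,4,\dots}\frac{\delta}{4\kappa}\le\delta .
\]
On $\cE$ we have $\hat k\le k$, and $\theta_0$ lies in the last interval of Step 3 and in all those with $\kappa\ge k$. Projection onto an interval that contains $\theta_0$ cannot increase the distance to $\theta_0$.

The last projection gives $|\hat\theta_\delta-\theta_0|\le\min\{H,3C_0\rho_U(L)\}$. If $k>1/\bar s$, then $\rho(k,L)\ge\rho_U(L)$ by \eqref{rates}, and the proof is complete.

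If $k\le1/\bar s$, then Step 3 uses the power of two $\kappa\in[k,2k)$. After that projection the error is at most $3C_0\rho(\kappa,L_\kappa)$, and it does not grow later. Put $x=k/L$. Since $L\ge2$,
\[
L_\kappa\le L+\log24+\log L+\log x\le L(4+\log^+x)\le4L\max(1,\sqrt x).
\]
Therefore
\[
\log(1+\kappa/L_\kappa)\ge\log\big(1+\tfrac14\min(x,\sqrt x)\big)\ge\tfrac18\log(1+x),
\]
and $\rho(\kappa,L_\kappa)\le8\rho(k,L)$.
\end{proof}

For the limit distribution, let $\hat\theta$ be $\hat\theta_\delta$ with $m=M$ and $\delta=1/(M+20)$, and let $\hat\theta=0$ if $M=0$. The observed information per observation is
\[
\hat I:=v(\hat\theta,s)+\sum_l\frac{\#\{i:T_i\in\hat J_l\}}{M}\,v(\hat\theta,|\hat J_l|).
\]

\begin{theorem}\label{normal}
Assume \textnormal{(A1)--(A4)} and one of the following two cases.
\begin{itemize}
\item[(i)] $Q\in\cG_k$ for a finite $k\le\bar k$. Take $k$ minimal, let $J_1,\dots,J_k$ be the pieces, and put
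\[
I:=v(\theta_0,s)+\sum_{l=1}^kP\{T_i\in J_l\}\,v(\theta_0,|J_l|).
\]
\item[(ii)] $\bar k<\infty$, and $Q$ is any distribution on $[0,G]$ outside $\cG_{\bar k}$. Put $I:=v(\theta_0,s)$.
\end{itemize}
Then, as $n\to\infty$,
\[
\sqrt n(\hat\theta-\theta_0)\stackrel d\to N\Big(0,\frac1{\alpha I}\Big)
\quad\text{and}\quad
\sqrt{M\hat I}\,(\hat\theta-\theta_0)\stackrel d\to N(0,1).
\]
\end{theorem}

\begin{proof}
Since $M/n\stackrel p\to\alpha>0$, it is enough to show, under $P_m$ and for $m\to\infty$, that $\sqrt m(\hat\theta-\theta_0)\stackrel d\to N(0,1/I)$ and $\hat I\stackrel p\to I$. Now $L=\log(m+20)$. The event $\cE$ of the previous proof, taken with $k=\infty$ in case (ii), has probability tending to one.

\emph{Segmentation in case (i).} On $\cE$ we have $\hat k\le k$, and the fitted and true distribution functions of $T_i$ differ by at most $2\sqrt{L/m}$. Let $b$ be a true break and $\eta=m^{-1/4}$. Consider the second difference $F(b+\eta)-2F(b)+F(b-\eta)$. For the true distribution function it is $\eta\{p(b+)-p(b-)\}+O(\eta^2)$ by \eqref{pbound}. For a fitted one without a break in $(b-\eta,b+\eta)$ it is $O(\eta^2)$, uniformly over all fits. Such a fit would thus imply
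\[
\eta\,|p(b+)-p(b-)|\le8\sqrt{L/m}+O(\eta^2),
\]
which is false for large $m$. So each of the $k-1$ true breaks has its own fitted break within distance $\eta$. It follows that $\hat k=k$, that $\hat J_l\subset J_l$, and that the endpoints of $\hat J_l$ converge to those of $J_l$.

\emph{Segmentation in case (ii).} Parametrise $\Theta\times\cG_{\bar k}$ by $\theta$, ordered break dates in $[0,1]$, and unnormalised heights in $[1,B]$. The implied pairs of distribution functions are a continuous image of this compact set, in the uniform norm. The true pair is not among them, because the distribution of $U_i$ determines $\theta_0$, and that of $T_i$ then determines $Q$. It is therefore at a positive distance from them. On $\cE$ and for large $m$, we get $\hat k>\bar k$, and there are no intervals $\hat J_l$.

\emph{Likelihood.} In case (ii), all sums over $l$ below are empty. The derivative of \eqref{lik} is $-m\Psi_m(\theta)$, where
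\[
\Psi_m(\theta)=\frac1m\sum_{i=1}^m\Big[U_i-\mu(\theta,s)+\sum_l\psi_{\theta,\hat J_l}(T_i)\Big]
\]
and $\psi_{\theta,J}(t):=\one_J(t)\{t-\inf J-\mu(\theta,|J|)\}$. For every interval $J\subset J_l$, the density $p$ is proportional to $e^{-\theta_0t}$ on $J$. Hence $\int\psi_{\theta_0,J}\,p\,dt=0$ exactly.

The functions $\psi_{\theta_0,J}$ are uniformly bounded and of uniformly bounded variation, so they form a Donsker class. Moreover $\psi_{\theta_0,\hat J_l}\to\psi_{\theta_0,J_l}$ in $L^2(p)$, in probability. The empirical process at these two functions therefore differs by $o_P(1)$ \citep[Example 19.11 and Lemma 19.24]{vdv}. Consequently
\begin{equation}\label{linear}
\sqrt m\,\Psi_m(\theta_0)=\frac1{\sqrt m}\sum_{i=1}^m\Big[U_i-\mu(\theta_0,s)+\sum_l\psi_{\theta_0,J_l}(T_i)\Big]+o_P(1).
\end{equation}
By Lemma \ref{factor}, the summands are i.i.d. with mean zero and variance $I$.

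By \eqref{var}, $\dot\Psi_m\ge\min_\Theta v(\cdot,s)>0$. As $\theta_0$ is interior, $\tilde\theta$ is a zero of $\Psi_m$ with probability tending to one, and $\tilde\theta-\theta_0=O_P(m^{-1/2})$. Continuity of $v$ and the Glivenko--Cantelli theorem give $\dot\Psi_m(\theta_m)\stackrel p\to I$ whenever $\theta_m\stackrel p\to\theta_0$. The mean value theorem now yields $\sqrt m(\tilde\theta-\theta_0)\stackrel d\to N(0,1/I)$.

\emph{Projection.} On $\cE$ and for large $m$, Step 3 uses only values $\kappa\ge k$ in case (i). In case (ii) it uses none, because $\hat k>\bar k\ge2/\bar s$. By (b), (c) and \eqref{rates}, every interval used contains $\theta_0\pm C_0\sqrt{L/m}$. Since $L\to\infty$, we have $\hat\theta=\tilde\theta$ with probability tending to one. Finally, $\hat I=\dot\Psi_m(\hat\theta)\stackrel p\to I$.
\end{proof}

With any finite $\bar k$, Theorem \ref{normal} covers every birth distribution. For $k=1$ the summand in \eqref{linear} is $X_i-\mu(\theta_0,s)-\mu(\theta_0,G)$, the estimating function of \citet{ww}. So $\hat\theta$ is asymptotically equivalent to their estimator in their model, and $1/(\alpha I)$ is their $\sigma^2$.

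If the pieces $J_l$ are known and only their heights are not, an observation comes from an exponential family with statistics $X_i$ and $\one_{J_l}(T_i)$. The efficient information for $\theta$ is the variance of $X_i$ after regression on these indicators. This equals $I$ of case (i).

There are now two confidence intervals. The interval $\hat\theta\pm1.96/\sqrt{M\hat I}$ has asymptotic level $95\%$ for each fixed $Q$ in Theorem \ref{normal}. The interval $\hat\theta_\delta\pm C^*r(m,k,\delta)$ has level at least $1-\delta$ for every $m$, uniformly over $\cG_k$.

\section{Lower Bound}

We now show that Theorem \ref{upper} has the right order in each of $m$, $k$, $s/G$ and $\delta$.

\begin{theorem}\label{lower}
There is a constant $c^*=c^*(H,B)>0$ with the following property. Let $m,k\in\mathbb N$, $s,G>0$ and $0<\delta\le1/20$. For every estimator $\check\theta$, which may be randomised and may depend on $k$ and $\delta$, there are an interior point $\theta_0$ of $\Theta$ and a $Q\in\cG_k$ such that
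\[
P_m\{|\check\theta-\theta_0|\ge c^*r(m,k,\delta)\}>\delta .
\]
\end{theorem}

The case $k=\infty$ follows as well, because $r(m,k,\delta)=r(m,\infty,\delta)$ for large $k$.

For finite measures define the overlap $\omega(P,P'):=\int\min(dP,dP')$. We use three elementary properties. The overlap of two product measures is at least the product of the overlaps. Applying the same Markov kernel to both measures cannot decrease it. Deleting mass $x$ from one measure decreases it by at most $x$. For probability measures with Kullback--Leibler divergence $KL$, we also have the Bretagnolle--Huber inequality \citep[Lemma 2.6]{tsy},
\begin{equation}\label{bh}
\omega(P,P')\ge\tfrac12e^{-KL(P,P')}.
\end{equation}
The main work is in the next lemma, which is proved in Appendix \ref{appmix}.

\begin{lemma}\label{mix}
Let $G=1$. There is a constant $c_1=c_1(H,B)\in(0,H/4]$ such that the following holds for all $m,k\in\mathbb N$, $L\ge1$ and $0<\Delta\le c_1\min\{1,\rho(k,L)\}$. Put $\vartheta_0=H/2$ and $\vartheta_1=\vartheta_0+\Delta$. There are measures $\pi_0,\pi_1$ on $\cG_k$, each of mass at most one, such that
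\[
\omega(\bar P_0,\bar P_1)\ge\tfrac12e^{-L/8},
\]
where $\bar P_z$ is the distribution of $(T_1,\dots,T_m)$ under $(\vartheta_z,Q)$, integrated with respect to $\pi_z(dQ)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{lower}]
Apply Lemma \ref{mix} with $L=\log(1/\delta)$ and $\Delta=2c^*r(m,k,\delta)$, where $2c^*\le c_1$. For $\theta\ge H/2$ we have $v(\theta,s)\le\min(s^2/4,4/H^2)\le C\bar s^2$. The divergence between the distributions of $(U_1,\dots,U_m)$ under $\vartheta_0$ and $\vartheta_1$ is at most
\[
\tfrac12m\Delta^2\max_{\vartheta_0\le\theta\le\vartheta_1}v(\theta,s)\le Cm\bar s^2\Delta^2\le L/8,
\]
if $c^*$ is small. By \eqref{bh}, their overlap is at least $\frac12e^{-L/8}$.

The $U_i$ are independent of the $T_i$, and their distribution does not involve $Q$. So the two mixtures for the complete data have overlap at least $\frac14e^{-L/4}$. At every sample point, $\check\theta$ is at distance at least $\Delta/2$ from $\vartheta_0$ or from $\vartheta_1$. Hence
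\[
\sup_{\theta_0\in\{\vartheta_0,\vartheta_1\},\ Q\in\cG_k}P_m\{|\check\theta-\theta_0|\ge\Delta/2\}\ge\tfrac18e^{-L/4}>\delta,
\]
where the last inequality holds because $\delta<1/16$.
\end{proof}

We can now compare the pointwise and the uniform result. In case (i) of Theorem \ref{normal}, with $G=1$, \eqref{pbound} gives $I\ge c\sum_l|J_l|^3\ge c/k^2$. In general units, the asymptotic variance $1/(mI)$ is thus at most $Ck^2/(mG^2)$. For fixed $\delta$, a short study and large $m$, the squared worst-case error is instead of order $k^3/\{mG^2\log(1+k)\}$. In the worst case, therefore, birth dates improve on the order attained by event dates alone only while $k^3/\log(1+k)$ is small compared with $(G/s)^2$.

\section{Three Empirical Applications}

We evaluate the standard error $1/\sqrt{mI}$ of Theorem \ref{normal} for the three designs of \citet{ww}, at their published estimates. This is a calculation from summary figures, not a new analysis of the data. For $k$ pieces of equal length, $I=v(\theta_0,s)+v(\theta_0,G/k)$, whatever the heights.

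\begin{table}[ht]
\centering
\caption{Asymptotic standard errors under different birth distributions}\label{tab}
\medskip
\begin{tabular}{lccc}\hline\hline
 & insolvency & divorce & dementia\\\hline
$G$, $s$ in years & 24, 3 & 25, 1 & 55, 9\\
$m$ & 55,279 & 327 & 35,929\\
$\theta_0$ & 0.08 & 0.066 & 0.0055\\\hline
Uniform births & 0.00066 & 0.0082 & 0.00033\\
2 equal pieces & 0.0012 & 0.016 & 0.00063\\
4 equal pieces & 0.0022 & 0.030 & 0.0011\\
case (ii) & 0.0049 & 0.19 & 0.0020\\\hline\hline
\end{tabular}
\end{table}

The row for Uniform births in Table \ref{tab} agrees with the published values up to rounding. One central break almost doubles the standard error, whereas discarding the birth dates multiplies it by between 6 and 24. Ignoring a break can cost much more than allowing for it. Suppose that, in the insolvency design, the foundation rate was $20\%$ higher in the first twelve years than in the last twelve. Then $E(T_i)$ rises by $0.46$ years, and the estimator that assumes Uniform births converges to about $0.069$ instead of $0.08$. The difference is about 16 of its standard errors.

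\section{Discussion}

Uniform births are not needed for asymptotically normal estimation of $\theta_0$, and giving up the assumption costs no asymptotic variance when it happens to be true. The cost appears in the worst case, where Theorems \ref{upper} and \ref{lower} determine it up to constants. The least favourable birth rates in our proof have many small breaks, whose combined effect imitates a change in the hazard.

Some limitations remain. Theorem \ref{normal} is pointwise in $Q$, so its interval should not be trusted when breaks are too small to be detected. Theorem \ref{upper} covers that situation, but its constants are large and have not been optimised. In particular, the logarithmic gain matters only for very large $k$. We have not studied the computation of Step 1. Finally, Lemma \ref{factor} relies on the Exponential distribution and on (A3), so that other duration models, censoring and dependent truncation would need further arguments.

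\appendix

\section{Proof of Lemma \ref{pilot}}\label{apppilot}

\textbf{For (i).} Put $a=\bar s/2$ and $h(\theta)=P\{U\le a\}$, where $U$ has density $f=f_{\theta,s}$. Then
\[
\dot h=-\mathrm{Cov}(\one_{\{U\le a\}},U)=h(1-h)\{E(U\mid U>a)-E(U\mid U\le a)\}.
\]
Since $f$ is non-increasing, $E(U\mid U\le a)\le a/2$ and $E(U)\ge1/\{2f(0)\}$. The last factor is therefore at least
\[
\tfrac12E(U\mid U>a)\ge\tfrac12E(U)\ge\frac1{4f(0)} .
\]
Further, $h\ge af(0)e^{-H}$. From $1-h\ge P\{a<U\le2a\}=e^{-\theta a}h$ we get $1-h\ge1/(1+e^H)$. Thus $\dot h\ge c\bar s$ on $\Theta$.

Let $\hat h$ be the proportion of $U_i\le a$, and let $\hat\theta^U$ minimise $|h(\theta)-\hat h|$ over $\Theta$. Then $c\bar s\,|\hat\theta^U-\theta_0|\le|\hat h-h(\theta_0)|$. By Hoeffding's inequality, the right side exceeds $\sqrt{L/m}$ with probability at most $2e^{-2L}$.

\medskip\noindent\textbf{For (ii).} Put $K=16k$, $N=m/(2\bar BK)$ and $\ell=\log(1+k/L)$. If $\rho(k,L)>c_0$, for a constant $c_0$ fixed next, any $\Theta$-valued estimator will do once $C_0\ge H/c_0$. Otherwise \eqref{rates} gives $m/k\ge kL/c_0^2$. As $K+L\le17kL$, we can choose $c_0$ so that
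\begin{equation}\label{Nlarge}
N\ge16(K+L).
\end{equation}

\emph{Block statistics.} Cut $[0,1]$ into $K$ equal blocks. Draw independent Poisson variables $Z_1,\dots,Z_K$ with mean $N$. Among the first $Z_j$ of the $T_i$ that fall into block $j$, let $Y_j$ be the number in its left half minus the number in its right half. If some block has fewer than $Z_j$ observations, put $\hat\theta^{k,L}=0$.

By \eqref{pbound}, each block count is Binomial with mean at least $2N$. Chernoff bounds show that it is below $3N/2$ with probability at most $e^{-N/16}$, and that $Z_j$ is above $3N/2$ with probability at most $e^{-N/16}$. So a shortage has probability at most $2Ke^{-N/16}\le e^{-L}$.

The sample can be generated by first drawing the block labels, and then taking the positions from an infinite i.i.d. sequence for each block. Unless there is a shortage, the $Y_j$ agree with those computed from these sequences. At the cost of probability $e^{-L}$, we may thus treat the $Y_j$ as independent, each being a difference of independent Poisson variables with means $N(1\pm\tau_j)/2$, where $|\tau_j|\le1$. This gives
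\begin{equation}\label{mgf}
E(e^{wY_j})=\exp\{N(\cosh w-1)+N\tau_j\sinh w\},\qquad w\in\mathbb C .
\end{equation}
Call a block clean if it has no break in its interior. Fewer than $K/16$ blocks are not clean. In a clean block, the masses of the two halves have ratio $e^{\theta_0/(2K)}$, so that
\[
\tau_j=\tau:=\tanh\{\theta_0/(4K)\}.
\]
We will construct $\hat\tau$ such that
\begin{equation}\label{goal}
|\hat\tau-\tau|\le C/\sqrt{N\ell}\quad\text{with probability at least }1-2e^{-L}.
\end{equation}
This proves (ii). Indeed, let $\hat\theta^{k,L}$ minimise $|\tanh\{\theta/(4K)\}-\hat\tau|$ over $\Theta$. Its error is at most $CK|\hat\tau-\tau|\le C\rho(k,L)$.

\emph{The median.} By \eqref{mgf}, $E\,e^{w(Y_j-N\tau_j)}\le e^{Nw^2}$ for real $|w|\le1$. Hence
\[
P\{|Y_j/N-\tau_j|>x\}\le2e^{-Nx^2/4},\qquad0<x\le2 .
\]
Let $\bar\tau$ be a median of the $Y_j/N$. If $|\bar\tau-\tau|>x$, then at least $K/4$ clean blocks deviate by more than $x$. This has probability at most
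\[
2^K(2e^{-Nx^2/4})^{K/4}\le\exp(K-KNx^2/16).
\]
Take $x=4\sqrt{(1+L/K)/N}$, which is at most $2$ by \eqref{Nlarge}. Then $|\bar\tau-\tau|\le x$ with probability at least $1-e^{-L}$.

Let $C_1\ge2$ be an absolute constant, fixed below. If $K\le C_1L$, then $(1+L/K)\ell\le k/L+1/16\le C$, and $\hat\tau=\bar\tau$ satisfies \eqref{goal}.

\emph{The logarithmic gain.} Now let $y:=K/L>C_1$, so that $x\le6/\sqrt N$. Put $a_q=2^q\sqrt N/12$ for $q=0,\dots,q^*$, where $q^*$ is the largest $q$ with $a_q^2\le\frac N4\log y$. Then
\[
q^*+1\le4^{q^*}\le36\log y,\qquad a_{q^*}^2>\tfrac N{16}\log y,\qquad a_{q^*}\le N,
\]
the last by \eqref{Nlarge}. With $u_q=\arcsin(a_q/N)$, define
\[
W_q=\frac1K\sum_{j=1}^K\exp\{\ii u_qY_j+N(1-\cos u_q)\}.
\]
By \eqref{mgf}, the $j$th summand has expectation $e^{\ii a_q\tau_j}$. This has modulus one whether or not the block is clean. Hence $|E(W_q)-e^{\ii a_q\tau}|\le1/8$.

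Since $1-\cos u_q\le\sin^2u_q$, each summand has modulus at most $e^{a_q^2/N}\le y^{1/4}$. By Hoeffding's inequality, the real part of $W_q-E(W_q)$ exceeds $1/4$ in absolute value with probability at most $2\exp(-L\sqrt y/32)$. The same holds for the imaginary part. As $1/8+\sqrt2/4<1/2$, we obtain
\begin{equation}\label{phase}
|W_q-e^{\ii a_q\tau}|\le\tfrac12,\qquad q=0,\dots,q^*,
\end{equation}
except with probability $144(\log y)\exp(-L\sqrt y/32)$. Fix $C_1$ so that this is at most $e^{-L}$ for all $y>C_1$ and $L\ge1$.

Let $\hat\tau$ be the smallest number within $6/\sqrt N$ of $\bar\tau$ that satisfies \eqref{phase} in place of $\tau$, and $\hat\tau=\bar\tau$ if there is none. With probability at least $1-2e^{-L}$, $\tau$ itself is such a number. In that event, put $\varphi_q=a_q(\hat\tau-\tau)$. Then $|e^{\ii\varphi_q}-1|\le1$, that is,
\[
\varphi_q\in[-\pi/3,\pi/3]+2\pi\mathbb Z .
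\]
We have $|\varphi_0|\le1\le\pi/3$. If $|\varphi_q|\le\pi/3$ and $q<q^*$, then $|\varphi_{q+1}|\le2\pi/3$, and the display forces $|\varphi_{q+1}|\le\pi/3$. By induction,
\[
|\hat\tau-\tau|\le\frac{\pi}{3a_{q^*}}\le\frac{4\pi}{3\sqrt{N\log y}} .
\]
Since $y\ge2$, we have $\log y\ge\log(1+y/16)=\ell$, and \eqref{goal} follows. \qed

\section{Proof of Lemma \ref{mix}}\label{appmix}

If $\rho(k,L)>1$, replace $k$ by the smallest $k'$ with $\rho(k',L)>1$. This leaves $\min(1,\rho)$ unchanged, and $\cG_{k'}\subset\cG_k$. For $k'\ge2$ we have $\rho(k',L)\le2^{3/2}\rho(k'-1,L)\le3$. So we may assume that $k=1$ or $\rho(k,L)\le3$. We will first choose a large constant $C_2=C_2(H,B)$ and then a small $c_1$.

\medskip\noindent\textbf{Few pieces: $k\le C_2L$.} Let $\pi_0$ be the point mass at the Uniform distribution. Let $\pi_1$ be the point mass at the density proportional to $\exp(\Delta\lfloor kt\rfloor/k)$, which is in $\cG_k$ if $c_1\le\log B$. The log-ratio of the two densities of $T_i$ varies in an interval of length $\Delta/k$. By Hoeffding's lemma, their divergence is at most $\Delta^2/(8k^2)$.

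As $\log(1+k/L)\ge k/\{(1+C_2)L\}$, we have $\rho(k,L)^2\le(1+C_2)k^2L/m$. For small $c_1$, the divergence for $m$ observations is thus at most $L/8$, and \eqref{bh} gives the claim.

\medskip\noindent\textbf{Many pieces: $k>C_2L$.} Put $\ell=\log(1+k/L)$ and
\[
K=\lfloor k/2\rfloor,\qquad d=\lceil\log_2(48k/L)\rceil,\qquad\gamma=8me^H,\qquad A=\sqrt{\frac{dK}{8e\gamma}},\qquad V=\frac{\Delta d}A .
\]
Here $d\le C\ell$. From $\rho(k,L)\le3$ we get $m\ge k^3/(9\ell)$. Hence
\[
dA\le\frac{C\ell^2}k\le\frac{C\log^2(1+k)}k,\qquad
\frac VK=\frac{\Delta\sqrt{8e\gamma d}}{K^{3/2}}\le\frac{C\Delta}{\rho(k,L)}\le Cc_1 .
\]
For large $C_2$ and small $c_1$ we therefore have $A\le1/2$, $m\ge K$ and
\begin{equation}\label{small}
e^\Delta\Big(\frac{1+A}{1-A}\Big)^d\le\min(B,2),\qquad\frac VK\le\frac18 .
\end{equation}

\emph{Step 1: the sizes of the breaks.} Bernstein's inequality states that a polynomial $h$ of degree at most $d$ satisfies $|h'(1)|\le(d/A)\max_{[1-A,1+A]}|h|$. By the Hahn--Banach and Riesz theorems, the functional $h\mapsto\Delta h'(1)$ is represented by a signed measure $\nu=\nu^+-\nu^-$ on $[1-A,1+A]$ with total variation $\|\nu\|\le V$. Thus
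\begin{equation}\label{moments}
\int(y-1)\,\nu(dy)=\Delta,\qquad\int(y-1)^q\,\nu(dy)=0\quad\text{for }q=0,2,3,\dots,d .
\end{equation}
For $z\in[0,1]$ put $\nu_z=(1-z)\nu^-+z\nu^+$. By the case $q=0$, every $\nu_z$ has the same mass $\|\nu\|/2$.

\emph{Step 2: one block.} Cut $[0,1)$ into $K$ equal blocks, and consider one of them, $[b,b')$. Let $(x_1,y_1),\dots,(x_R,y_R)$ be the points of a Poisson process on $[b,b')\times[1-A,1+A]$ with intensity $dx\,\nu_z(dy)$. Their number $R$ has mean $w=\|\nu\|/(2K)\le1/16$. Given these points, let $\xi$ be a Poisson process on the block with intensity
\begin{equation}\label{intensity}
\lambda_z(t)=\gamma\,e^{-\vartheta_0t-z\Delta(t-b)}\prod_{i:\,x_i\le t}y_i .
\end{equation}
For $z\in\{0,1\}$, this is $e^{-\vartheta_zt}$ times a step function. We show that the distribution of $\xi$ hardly depends on $z$.

Let $F$ be a measurable function of $\xi$ with $|F|\le1$. Write $\Phi(\lambda)$ for its expectation under a fixed intensity $\lambda$. Its overall expectation is
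\[
\phi(z)=e^{-w}\sum_{q\ge0}\frac1{q!}\int\Phi(\lambda_z)\prod_{i=1}^qdx_i\,\nu_z(dy_i).
\]
Put $Z_x=\xi([x,b'))$ and $\Lambda_x=\int_x^{b'}\lambda_z(t)\,dt$. The parameter $z$ enters $\phi$ in two places.

First, it enters \eqref{intensity}. For fixed points $(x_i,y_i)$, the score of $\xi$ with respect to $z$ is
\[
-\Delta\int_b^{b'}(t-b)\{\xi(dt)-\lambda_z(t)\,dt\}=-\Delta\int_b^{b'}(Z_x-\Lambda_x)\,dx .
\]
In particular $|\partial_z\Phi(\lambda_z)|\le2\Delta\gamma\,2^q$ in the $q$th term, so that the series may be differentiated term by term.

Second, $z$ enters the measures $\nu_z$. By symmetry, differentiating their product adds one further point $(x,y)$, integrated against $dx\,\nu(dy)$. This is the perturbation formula for Poisson processes \citep[Chapter 19]{lp}. The extra point multiplies the intensity on $[x,b')$ by $y$, which corresponds to the likelihood ratio $y^{Z_x}e^{-(y-1)\Lambda_x}$.

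Together, the two contributions give
\[
\phi'(z)=\int_b^{b'}E\{F(\xi)D_x\}\,dx,\qquad
D_x:=\int y^{Z_x}e^{-(y-1)\Lambda_x}\,\nu(dy)-\Delta(Z_x-\Lambda_x).
\]

\emph{Step 3: the bound for $D_x$.} Let $E'$ denote expectation given the points $(x_i,y_i)$. Under $E'$, the count $Z_x$ is Poisson with mean $\Lambda_x\le(\gamma/K)(1+A)^R$. Expand in Charlier polynomials,
\[
(1+u)^{Z_x}e^{-u\Lambda_x}=\sum_{q\ge0}u^q\chi_q(Z_x).
\]
The product of the left sides at $u$ and $u'$ has expectation $e^{uu'\Lambda_x}$. So the $\chi_q$ are orthogonal with $E'(\chi_q^2)=\Lambda_x^q/q!$. Also $\chi_1=Z_x-\Lambda_x$. By \eqref{moments}, all terms of $D_x$ with $q\le d$ cancel, and
\[
E'(D_x^2)\le V^2\sum_{q>d}\frac{(\Lambda_xA^2)^q}{q!}.
\]
If $R\le d$, then $\Lambda_xA^2\le d/(4e)$ by \eqref{small}. As $q!\ge(q/e)^q$, the sum is at most $\sum_{q>d}4^{-q}$, and $E'|D_x|\le V2^{-d}$.

For arbitrary $R$, the definition of $D_x$ and $\sqrt{\gamma/K}\le d/A$ give
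\[
E'|D_x|\le V+\Delta\sqrt{\Lambda_x}\le V2^{R+1}.
\]
Since $R$ is Poisson with mean $w\le1/16$,
\[
E(2^{R+1}\one_{\{R>d\}})\le2^{-d}E(4^R)=2^{-d}e^{3w}\le2^{1-d},\qquad P\{R>d\}\le2^{-d}.
\]
It follows that $|\phi'(z)|\le3(V/K)2^{-d}\le2^{-d}$.

As $F$ was arbitrary, the distributions of $\xi$ for $z=0$ and $z=1$ have overlap at least $1-2^{-d}$. Delete the event $\{R>d\}$ from both mixtures. The remaining overlap is at least
\[
1-3\cdot2^{-d}\ge1-\frac L{16k}.
\]

\emph{Step 4: all blocks.} Carry out the construction independently in the $K$ blocks. The two product measures have overlap at least
\[
\Big(1-\frac L{16k}\Big)^K\ge e^{-L/16}.
\]
Before any deletion, the total number of points $(x_i,y_i)$ is Poisson with mean at most $K/16$. It exceeds $K$ with probability at most $e^{-K+(e-1)K/16}\le e^{-K/2}$. Delete this event too.

On what remains, and for $z\in\{0,1\}$, the function $e^{\vartheta_zt}\lambda_z(t)$ is a step function on $[0,1)$ with at most $2K\le k$ pieces. By \eqref{small}, its largest and smallest values have ratio at most $B$. After normalisation it defines a random element of $\cG_k$. Let $\pi_z$ be its distribution, restricted to the event that remains.

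Finally we pass to samples of size $m$. On that event $\int_0^1\lambda_z\ge\gamma e^{-H}/2=4m$, so $\xi$ has fewer than $m$ points with conditional probability at most $e^{-m}\le e^{-K/2}$. Apply the Markov kernel that selects $m$ points of $\xi$ at random without replacement, and returns a fixed vector if there are too few. Given $\lambda_z$ and enough points, the selected points are i.i.d. with density proportional to $\lambda_z$. This is the distribution of $(T_1,\dots,T_m)$ in Lemma \ref{factor}. Hence
\[
\omega(\bar P_0,\bar P_1)\ge e^{-L/16}-4e^{-K/2}\ge\tfrac12e^{-L/8},
\]
because $K\ge k/3>C_2L/3$ and $C_2$ is large. \qed

\end{document}
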